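# Double Coupled Rank Can Be Quadratic in Border Rank: A Limit to Stable Joint Blind Source Separation

Claude

*Autonomous unpublished manuscript*

*Abstract* — The double coupled canonical polyadic decomposition (DC-CPD) recovers more sources than sensors from the cross-covariances of several datasets. The algebraic theory of Gong, Lin, Cong and De Lathauwer requires the third factor matrices to have full column rank. We show how much is lost without this requirement, even when the decomposition remains unique. For almost every mixing matrix with $N$ sensors and $R\le (N-1)^2$ sources, and every $T\le R$, we construct a joint blind source separation problem whose DC-CPD has $R$ terms, is unique, and has third factor matrices of rank $T$. Its data are nevertheless a limit of decompositions with $T+2N-1$ terms, and fewer than $T$ terms are impossible. When $T\le R-2N$, no condition that is stable under perturbation certifies this DC-CPD, and every exact algorithm is discontinuous at it. We also prove that the largest possible double coupled rank, $N^2$, occurs at border rank at most $2N$. This quadratic gap is optimal up to a constant factor. The constructions use exponentially many datasets.

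## I. Introduction

The canonical polyadic decomposition (CPD) writes a tensor as a shortest sum of rank-1 terms. Its use in blind source separation rests on two properties: the terms must be unique, and they must change little when the tensor is perturbed. Algebraic methods such as rank-1 detection [4] are attractive because their working conditions are rank conditions on matrices built from the data, and such conditions survive small perturbations within the model.

Joint blind source separation (J-BSS) treats several datasets whose sources are dependent across the sets, and it leads to coupled decompositions. Uniqueness with one shared factor was studied in [3]. Gong, Lin, Cong and De Lathauwer [1] showed that the second-order statistics of J-BSS admit a double coupled CPD (DC-CPD). They gave a condition under which it is unique and can be computed by linear algebra, and in [2] they extended their coupled rank-1 detection mapping to arbitrary order. The condition in [1] asks that the third factor matrices have full column rank, so it needs at least as many time frames as sources. The authors remark that the decomposition may still be unique when this fails, and leave that case aside [1, Sec. III.A].

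The classical obstacle to stability is that a limit of short decompositions may need more terms [5], [6]. The number of terms that suffices in the limit is the border rank. For third-order tensors, ratios of rank to border rank approaching $5/2$ and $3$ were obtained in [7] and [8], respectively. The latter is the largest published ratio that we know of; see also the recent discussion in [9]. Larger ratios are known when the order of the tensor grows [8], and related ill-posedness occurs in matrix completion [10]. The third-order examples carry over to DC-CPD, as the cross tensor of two datasets.

However, these examples do not show what the coupling itself contributes. We show that it can produce a quadratic gap, even when each tensor is a single matrix and so has no gap of its own. The gap occurs for true covariance data with a unique DC-CPD. It therefore limits every extension of [1] to rank-deficient third factors.

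We place the datasets at the leaves of a tree. The short approximations use one scale per level, as do the nested collisions of points in [11]. The lower bound descends the tree and removes degrees of freedom at each level. It treats transcendence degree as an entropy, a standard analogy, and it is in the spirit of round elimination in communication complexity [12].

Section II defines the model. Section III contains the main result, *Theorem 1*. Section IV determines the order of the largest possible gap. Section V discusses the consequences for uniqueness conditions and algorithms, and Section VI concludes.

*Notation:* The $r$th column of $A$ is $a_r$, the $j$th unit vector is $e_j$, and $I$ is an identity matrix. The symbols $(\cdot)^*$, $(\cdot)^H$, $(\cdot)^\dagger$ and $\otimes$ denote conjugate, conjugate transpose, pseudo-inverse and Kronecker product. The $t$th frontal slice of a tensor $\mathcal T$ is $\mathcal T_t$. Spans of matrices are taken over $\mathbb C$.

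## II. Problem Formulation

### A. DC-CPD, rank and border rank

A *family* $\mathcal T$ consists of tensors $\mathcal T^{(m,n)}\in\mathbb C^{N\times N\times T}$, where $m,n$ range over $M$ datasets. A $P$-term decomposition of $\mathcal T$ is an expression

$$\mathcal T_t^{(m,n)}=\sum_{p=1}^P c_p^{(m,n)}(t)\,x_p^{(m)}x_p^{(n)H}\qquad\text{for all }m,n,t. \tag{1}$$

It has mixing matrices $X^{(m)}\in\mathbb C^{N\times P}$ and third factor matrices $C^{(m,n)}\in\mathbb C^{T\times P}$. The least possible $P$ is the *double coupled rank* $\operatorname{rk}(\mathcal T)$, and a decomposition of that length is a DC-CPD. It is *unique* if it is determined up to a permutation of the terms, common to all datasets, and scalings of columns that are compensated in the coefficients.

*Definition 1:* The *border rank* $\underline{\operatorname{rk}}(\mathcal T)$ is the least $P$ such that $\mathcal T$ is a limit of families of double coupled rank at most $P$.

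Equivalently, it is the least $P$ for which the least squares (LS) cost of [1, eq. (4)] has infimum zero.

A decomposition is *conjugated symmetric* if $C^{(n,m)}=C^{(m,n)*}$. Our approximating decompositions have this symmetry, while our lower bounds do not assume it.

### B. The known algebraic condition

Suppose that $\mathcal T$ has a conjugated symmetric $R$-term decomposition with factors $A^{(m)}$ and $C^{(m,n)}$. Theorem 2 of [1] states that it is the unique DC-CPD, and can be computed algebraically, under two hypotheses:

- **(H1)** Every $C^{(m,n)}$ has full column rank.
- **(H2)** For each $m$ and each $n<l$, the vectors $(a_p^{(m)}\otimes a_r^{(m)}-a_r^{(m)}\otimes a_p^{(m)})\otimes a_p^{(n)*}\otimes a_r^{(l)*}$, $p\ne r$, are linearly independent.

Dropping (H1) can of course destroy uniqueness. We ask what remains when (H1) is dropped but uniqueness still holds.

### C. J-BSS with nested datasets

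Consider the tree whose nodes are the words of length at most $h$ over $\{1,\dots,b\}$. The datasets are the $M=b^h$ leaves $m=m_1\cdots m_h$. The *height* of a node is $h$ minus its length. A node is *below* $v$ if $v$ is a prefix of it, equality included. The longest common prefix of $m$ and $n$ is $m\wedge n$.

Attach a vector $q_v\in\mathbb R^R$ to each inner node $v$, and put $q_m=(1,\dots,1)$ at each leaf. Fix $A\in\mathbb C^{N\times R}$ and $1\le T\le R$, and write $Z_v=A\operatorname{diag}(q_v)A^H$. The *nested family* is

$$\mathcal T_1^{(m,n)}=Z_{m\wedge n},\qquad \mathcal T_t^{(m,n)}=Z_{m\wedge n}+q_{m\wedge n,t}\,a_ta_t^H\quad(2\le t\le T). \tag{2}$$

It has an evident $R$-term decomposition with all mixing matrices equal to $A$. If no $q_{v,r}$ vanishes, all third factor matrices of this decomposition have rank $T$. Thus (H1) holds exactly when $T=R$.

These data arise in J-BSS. Suppose that each $q_{v,r}$ is positive and increases strictly from parent to child, which is a nonempty open condition. Take independent zero-mean circular Gaussian variables $\xi_{v,r}$ with variance $q_{v,r}-q_{\operatorname{parent}(v),r}$, or $q_{v,r}$ at the root. Let the source $s_r^{(m)}$ be the sum of $\xi_{v,r}$ over the prefixes $v$ of $m$. Sources with different $r$ are then independent, and

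$$\mathrm E\{s_r^{(m)}s_r^{(n)*}\}=q_{m\wedge n,r}.$$

This is the usual variance component model for a nested design, such as sessions within subjects within sites. If the power of source $t$ is doubled in frame $t\ge2$, the cross-covariances of the mixtures $As^{(m)}$ are given by (2).

## III. A Unique DC-CPD with Small Border Rank

### A. Basic assumptions

Let $N,R\ge2$. We say that a pair $B,B'\in\mathbb C^{N\times R}$ satisfies **(U)** if, for $z\in\mathbb C^R$,

$$\operatorname{rank}\big(B\operatorname{diag}(z)B'^H\big)\le1\quad\Longrightarrow\quad z\text{ has at most one nonzero entry}.$$

We say that $A$ satisfies (U) if the pair $A,A$ does. This is the uniqueness condition of Jiang and Sidiropoulos [13], and the next lemma is their argument.

*Lemma 1:* Under (U), the matrices $b_rb_r'^H$ are linearly independent. If they all lie in the span of $R$ matrices $x_px_p'^H$, then there is a permutation $\pi$ such that $x_p$ and $x_p'$ are nonzero multiples of $b_{\pi(p)}$ and $b'_{\pi(p)}$.

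*Proof:* No $b_rb_r'^H$ vanishes, since otherwise a vector $z$ with two nonzero entries would violate (U). Independence now follows from (U). In the second statement, the two spans coincide by dimension. Hence the $x_px_p'^H$ are independent rank-1 matrices in the span of the $b_rb_r'^H$, and by (U) each is a multiple of a different one. ∎

There are two useful sources of matrices satisfying (U).

First, (U) holds for almost every $A$, and for almost every pair, if $R\le(N-1)^2$. This standard fact follows from the trisecant lemma [14]: if an irreducible nondegenerate complex projective variety has codimension at least $R$, then $R$ general points on it are independent and their span contains no other point of the variety. The rank-1 matrices have codimension $(N-1)^2$. Hence there is a nonzero polynomial $f$ such that $f(B,B'^*)\neq0$ implies (U). Moreover, $f(A,A^*)$ is a nonzero polynomial in $\operatorname{Re}A$ and $\operatorname{Im}A$.

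Second, (H2) with all $A^{(m)}=A$ implies (U). Indeed, the combination of the vectors in (H2) with coefficients $z_pz_r$ lists the $2\times2$ minors of $A\operatorname{diag}(z)A^H$.

*Example 1:* Let $N\ge3$, and let $A$ have the $R=\lfloor N^2/4\rfloor$ columns $a_{(i,j)}=e_i+e_j$, where $i\le\lfloor N/2\rfloor<j$. Take distinct column labels $(i,j)$ and $(k,l)$. Coordinate $(i,l,j,k)$ of $a_p\otimes a_r\otimes a_p\otimes a_r$ equals one if $p=(i,j)$ and $r=(k,l)$, and zero otherwise. The same coordinate of $a_r\otimes a_p\otimes a_p\otimes a_r$ always vanishes, since a nonzero value would need $i=k$ and $j=l$. Hence (H2) holds.

### B. Counting algebraic degrees of freedom

Let $\mathbb F$ be a subfield of $\mathbb R$, and let $x$ be a finite collection of vectors or matrices. We write $\mathbb F(x)$ for the field obtained by adjoining the real and imaginary parts of all entries of $x$. We write $d(x\mid\mathbb F)$ for its transcendence degree over $\mathbb F$.

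This quantity is subadditive in $x$ and does not increase when $\mathbb F$ is enlarged. Transcendence degree is additive in towers, so

$$\mu(x,y\mid\mathbb F)\triangleq d(x\mid\mathbb F)-d(x\mid\mathbb F(y))=d(y\mid\mathbb F)-d(y\mid\mathbb F(x)). \tag{3}$$

*Lemma 2:* Let a list $y$ of real numbers be algebraically independent over $\mathbb F$, and split it into disjoint groups. Then at most $d(x\mid\mathbb F)$ of the groups are algebraically dependent over $\mathbb F(x)$.

*Proof:* If $j$ groups are dependent, subadditivity gives $d(y\mid\mathbb F(x))\le d(y\mid\mathbb F)-j$. By (3), $j\le\mu(x,y\mid\mathbb F)\le d(x\mid\mathbb F)$. ∎

Put $\mathbb F_0=\mathbb Q(A)$. We call $q$ *generic* if the numbers $q_{v,r}$, over all inner nodes $v$ and all $r$, are algebraically independent over $\mathbb F_0$. Since $\mathbb F_0$ is countable, almost every $q$ is generic. In particular, almost every choice of variances in *Subsection II.C* is covered.

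### C. Rank, uniqueness and border rank

We now state the main result.

*Theorem 1:* Let $A\in\mathbb C^{N\times R}$ satisfy (U). Let $1\le T\le R$, $b\ge2NR$ and $h\ge6NR$, and let $q$ be generic. Then the nested family (2) has the following properties.

- (a) $T\le\underline{\operatorname{rk}}(\mathcal T)\le T+2N-1$.
- (b) $\operatorname{rk}(\mathcal T)=R$.
- (c) Its DC-CPD is unique.
- (d) Its restriction to any $K$ datasets has double coupled rank at most $T-1+N+3N\lfloor\log_2K\rfloor$.

We prove the four statements in four steps. Steps (*ii*) and (*iii*) use only the first slices of the tensors with $m\ne n$.

(*i*) *Approximate the family with $T+2N-1$ terms.*

Let $G=(AA^H)^{1/2}$ and $H_v=G^\dagger Z_vG^\dagger$. Then $H_v$ is Hermitian. The column space of $Z_v$ lies in that of $G$, so $GH_vG=Z_v$. For $\varepsilon>0$ define

$$Y_m=\sum_{j=1}^h m_j\,\varepsilon^jH_{m_1\cdots m_{j-1}},\qquad X^{(m)}=G\,[\,I+\mathrm iY_m,\ \ I-\mathrm iY_m\,]\in\mathbb C^{N\times2N}. \tag{4}$$

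With $J=\operatorname{diag}(I,-I)$, direct multiplication gives

$$X^{(m)}JX^{(n)H}=2\mathrm i\,G(Y_m-Y_n)G,\qquad \tfrac12X^{(m)}X^{(m)H}=G(I+Y_m^2)G.$$

The second expression tends to $AA^H=Z_m$ as $\varepsilon\to0$. If $m\ne n$ first differ in position $j$, then $Y_m-Y_n=(m_j-n_j)\varepsilon^jH_{m\wedge n}+O(\varepsilon^{j+1})$. Therefore

$$X^{(m)}\,\frac{J}{2\mathrm i(m_j-n_j)\varepsilon^j}\,X^{(n)H}=Z_{m\wedge n}+O(\varepsilon). \tag{5}$$

The middle factor is diagonal, and it is conjugated when $m$ and $n$ are exchanged. We use these $2N$ terms in every frame. The remaining part of (2) takes $T-1$ more terms, with vectors $a_2,\dots,a_T$. This proves the upper bound in (a).

For the lower bound, the $T$ slices of $\mathcal T^{(m,m)}$ are linearly independent by *Lemma 1*. They remain independent in every nearby family, which therefore needs at least $T$ terms.

(*ii*) *Bound the length of an exact decomposition.*

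Take any decomposition (1) of the nested family with $P\le R$ terms. We *normalize* it by scaling each nonzero column of each $X^{(m)}$ so that its first nonzero entry is one. Then

$$d(X^{(m)}\mid\mathbb F_0)\le s\triangleq2(N-1)P. \tag{6}$$

For $m\ne n$ define the real vector space

$$\mathcal L(m,n)=\big\{z\in\mathbb R^R:\ A\operatorname{diag}(z)A^H\in\operatorname{span}\{x_p^{(m)}x_p^{(n)H}\}_{p=1}^P\big\}.$$

It contains $q_{m\wedge n}$. It is a projection of the solution space of a real homogeneous linear system with coefficients in $\mathbb F_0(X^{(m)},X^{(n)})$, so it has a basis with entries in that field. Expanding $q_{m\wedge n}$ in this basis gives

$$d\big(q_{m\wedge n}\mid\mathbb F(X^{(m)},X^{(n)})\big)\le\dim\mathcal L(m,n)\qquad\text{for every }\mathbb F\supseteq\mathbb F_0. \tag{7}$$

Thus, if $\mathcal L(m,n)$ is small, the two mixing matrices carry information about $q_{m\wedge n}$. The next theorem shows that along some branch this information adds up in a single mixing matrix. Its proof is in *Appendix I*.

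*Theorem 2:* Let $A$ be arbitrary, $q$ generic, $b\ge s+2$ and $\delta>0$. Let $u$ be a node of height $k$ such that $\dim\mathcal L(m,n)\le R-\delta$ for all distinct leaves $m,n$ below $u$. Then $k\delta\le2s$.

Our choice of $b$ satisfies $b\ge s+2$. Real vectors that are independent over $\mathbb R$ are also independent over $\mathbb C$, and the $a_ra_r^H$ are independent. Hence $\dim\mathcal L(m,n)\le P$ for every pair.

If $P<R$, we apply *Theorem 2* at the root with $\delta=R-P$ and obtain

$$h(R-P)\le4(N-1)P,\qquad\text{that is,}\qquad P\ge\frac{hR}{h+4N-4}. \tag{8}$$

For $h\ge6NR$ the first inequality is impossible. This proves (b). We note for later use that (8) holds for every $h$, and that it needs only the independence of the $a_ra_r^H$ in place of (U).

(*iii*) *Prove uniqueness.*

Now let $P=R$, so that $s=2(N-1)R$ and $h\ge3s+2$. Call a pair $m\ne n$ *complete* if $\mathcal L(m,n)=\mathbb R^R$. Call a leaf $m$ *correct* if $X^{(m)}$ is a column permutation of the normalized $A$. For a correct leaf, $\mathbb F_0(X^{(m)})=\mathbb F_0$. By *Lemma 1*, both leaves of a complete pair are correct, with the same permutation.

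By *Theorem 2* with $\delta=1$, every node of height at least $2s+1$ has a complete pair below it, and hence a correct leaf.

Let $m$ be any leaf, and consider its $s+1$ ancestors $v$ of heights $2s+2,\dots,3s+2$. Each has a child that is not an ancestor of $m$. Choose a correct leaf $n_v$ below that child, so that $m\wedge n_v=v$.

Suppose that none of the pairs $(m,n_v)$ is complete. Then (7) shows that each of the $s+1$ vectors $q_v$ has algebraically dependent entries over $\mathbb F_0(X^{(m)})$. This contradicts *Lemma 2* and (6). Hence $m$ belongs to a complete pair and is correct.

Since all leaves are correct, (7) now reads $R=d(q_{m\wedge n}\mid\mathbb F_0)\le\dim\mathcal L(m,n)$. Every pair is therefore complete, and all datasets use the same permutation. Finally, the independence of the $a_ra_r^H$ determines all coefficients in (1). This proves (c).

(*iv*) *Decompose a subfamily of $K$ datasets.*

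We use the heavy-light decomposition of a tree [15]. At each inner node, mark a child that has the largest number of the $K$ selected leaves below it. Call an inner ancestor of a selected leaf $m$ *light for $m$* if $m$ is not below its marked child.

On the way from the root to $m$, the number of selected leaves is at least halved at each light ancestor. Hence there are at most $\ell=\lfloor\log_2K\rfloor$ light ancestors. For $m\neq n$, the node $m\wedge n$ is light for at least one of the two leaves.

List the matrices $Z_v$ of the light ancestors of $m$ as $W_{m,1},\dots,W_{m,\ell}$, padding with zeros. Let $\omega=e^{2\pi\mathrm i/3}$. Form $X^{(m)}$ from the block $G$ and the $3\ell$ blocks $I+\omega^kW_{m,j}$, where $k=0,1,2$ and $j=1,\dots,\ell$. For Hermitian $W$ and $W'$,

$$\frac13\sum_{k=0}^2\omega^{-k}(I+\omega^kW)(I+\omega^kW')^H=W,$$

and the weights $\omega^{k}$ in place of $\omega^{-k}$ give $W'$. Each pair can therefore produce $Z_{m\wedge n}$ from the list of whichever leaf holds it. The block $G$ produces $Z_m=GG^H$. Adding the $T-1$ terms from step (*i*) proves (d). ∎

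*Remark 1:* Replacing the mixing matrix of dataset $m$ by $Q_mA$, with arbitrary invertible $Q_m$, changes none of the conclusions. One may also give the sources arbitrary positive powers in frames $2,\dots,T$, so that any $T$ columns of $C^{(m,n)}$ can be made independent. Then (b) and (c) are unchanged, and step (*i*), applied to each frame, gives border rank at most $2NT$.

## IV. The Largest Possible Gap

The construction attains the largest double coupled rank that any family can have, and the resulting gap has optimal order.

*Theorem 3:*

- (a) Every family satisfies $\operatorname{rk}(\mathcal T)\le\min\{N,\underline{\operatorname{rk}}(\mathcal T)\}^2$.
- (b) For all $N\ge2$ and $h\ge1$ there is a family of cross-covariance matrices, with $T=1$ and $M=(2N^3)^h$, such that

$$\underline{\operatorname{rk}}(\mathcal T)\le2N,\qquad\frac{hN^2}{h+4N-4}\le\operatorname{rk}(\mathcal T)\le(h+1)N.$$

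In particular, $\operatorname{rk}(\mathcal T)\ge N^2/2$ for $h=4N$, and $\operatorname{rk}(\mathcal T)=N^2$ for $h=4N^3$.

*Proof:* Let $V_\rho\in\mathbb C^{\rho\times\rho^2}$ have as columns all $e_j$, together with $e_j+e_k$ and $e_j+\mathrm ie_k$ for $j<k$. The matrices $vv^H$, over the columns $v$ of $V_\rho$, form a basis of $\mathbb C^{\rho\times\rho}$.

(a) Put $\rho=\min\{N,\underline{\operatorname{rk}}(\mathcal T)\}$. For fixed $m$, place all matrices $\mathcal T_t^{(m,n)}$ and $\mathcal T_t^{(n,m)H}$ side by side. For a $P$-term family the resulting matrix has rank at most $P$, and this bound passes to limits. Its column space therefore lies in that of some $U_m\in\mathbb C^{N\times\rho}$. Each slice $\mathcal T^{(m,n)}_t$ then has the form $U_mSU_n^H$. Expanding $S$ in the above basis gives a decomposition with $X^{(m)}=U_mV_\rho$.

(b) Take the nested family with $A=V_N$, $R=N^2$, $b=2N^3$, and generic $q$ chosen as in *Subsection II.C*. The approximation in step (*i*) holds for every $A$ and gives the border rank bound. Inequality (8) gives the lower bound on the rank. For the upper bound, let $X^{(m)}$ consist of $h+1$ blocks, the $j$th being a fixed unitary eigenvector matrix of $Z_{m_1\cdots m_j}$, $j=0,\dots,h$. A pair $m,n$ uses the block that belongs to $m\wedge n$.

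For $h=4N^3$ the lower bound exceeds $N^2-1$, so (a) gives equality. ∎

Consequently, over all formats, the largest double coupled rank of a family of border rank at most $\rho\geq4$ lies between $\lfloor\rho/2\rfloor^2$ and $\rho^2$.

## V. Discussion

### A. Limits of algebraic uniqueness conditions

Call a sufficient condition for $\operatorname{rk}(\mathcal T)=R$ *stable* if the families that satisfy it form a relatively open subset of the families of rank at most $R$. Any condition that asks for lower bounds on the ranks of matrices depending continuously on the data is stable.

The pair (H1), (H2) is of this kind. It says that the third-mode unfoldings have rank $R$ and that the detection matrices $\Gamma$ of [1, eq. (15)] have rank $R^2-R$, the largest possible values. An upper bound on the nullity of a detection matrix is also of this kind, whatever the order of the detection mapping.

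By *Theorem 1*, no stable condition certifies the nested family when $T\le R-2N$. With the matrix of *Example 1*, this family satisfies (H2) and has a unique DC-CPD. Thus (H1) cannot be relaxed to $\operatorname{rank}C^{(m,n)}\ge R-2N$ while keeping stability, even if uniqueness is added as a hypothesis. The border rank that these hypotheses guarantee exceeds the rank of the third factors by at most $2N-1$. Table I shows the size of the effect for a single frame.

TABLE I. RANK AND BORDER RANK FOR SMALL $N$

| $N$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Generic $R_{\max}$ of [1], with $T\ge R$ | 10 | 16 | 23 | 32 | 42 |
| Rank of a unique DC-CPD from *Theorem 1*, with $T=1$ | 9 | 16 | 25 | 36 | 49 |
| Upper bound on its border rank | 8 | 10 | 12 | 14 | 16 |

There is also a limit on locality. Under (H1) and (H2), any two datasets already have double coupled rank $R$. In contrast, for $T=1$ and $R=(N-1)^2$, *Theorem 1*(d) shows that every set of at most $2^{N/3-1}$ datasets has an exact decomposition with fewer than $R$ terms. A subfamily that witnesses the number of sources must therefore be exponentially large.

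### B. Limits of exact algorithms

One might hope to avoid the problem by supplying the true $R$ and using the algorithm only on inputs with a unique DC-CPD. The next theorem, proved in *Appendix II*, rules this out.

*Theorem 4:* In *Theorem 1*, assume that $T+2N\le R\le(N-1)^2$. Let $E\in\mathbb C^{N\times(R-T-2N+1)}$ be arbitrary. Then $\mathcal T$ is a limit of families that have double coupled rank $R$ and a unique, conjugated symmetric DC-CPD, whose mixing matrices all converge to

$$[\,G,\ G,\ a_2,\dots,a_T,\ E\,],\qquad G=(AA^H)^{1/2}.$$

Choose a column of $E$ that is not proportional to any column of $A$. It follows that every algorithm that returns the $R$-term DC-CPD whenever it is unique is discontinuous at $\mathcal T$, even modulo permutation and scaling. For $T=1$, the limiting output depends on $A$ only through $AA^H$.

This is a statement about the DC-CPD model, and additional prior knowledge can remove the difficulty. For instance, a user who knows that all mixing matrices coincide can stack the $Z_v$ and compute a single CPD.

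### C. Unconstrained vs. constrained optimization

For every $P$ with $T+2N-1\le P<R$, the $P$-term LS problem of [1] has no minimizer on the nested family. Its infimum is zero by *Theorem 1*(a), and it is not attained by *Theorem 1*(b).

The diverging coefficients in (5) cannot be source covariances, and this suggests a remedy. Require each $M\times M$ matrix $[c_p^{(m,n)}(t)]_{m,n}$ to be positive semidefinite. The compactness argument of Lim and Comon for nonnegative CPD [16] then applies, as follows.

Scale all columns to unit norm, replacing a zero column by any unit vector with zero coefficients. Then $\sum_pc_p^{(m,m)}(t)$ is the trace of a fitted slice, so bounded fits have bounded parameters and the minimum is attained. For the covariance data of *Subsection II.C*, the true decomposition is feasible. As the noise tends to zero, every accumulation point of the constrained $R$-term estimates is thus an exact decomposition, and by *Theorem 1*(c) it is the true one.

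### D. Size of the construction

The examples are generic within the nested model, but they are special among all DC-CPDs. They do not conflict with generic uniqueness results.

They are also large. *Theorem 1* uses $(2NR)^{6NR}$ datasets, while a quadratic gap without the uniqueness claim needs only $2^{O(N\log N)}$ by *Theorem 3*. Step (*iv*) holds for all $A$, $b$ and $h$. Taking $K=M$ there shows that a nested family with $T=1$ and rank of order $N^2$ needs $2^{\Omega(N)}$ datasets. We do not know whether another model gives a quadratic gap with polynomially many datasets. We also leave open the constant, between $1/4$ and $1$, in the largest gap.

## VI. Conclusion

We have shown that a unique DC-CPD with $(N-1)^2$ terms can be a limit of decompositions with $2N$ terms, and that a quadratic gap is the largest possible. With third factor matrices of rank $T$, uniqueness guarantees a border rank of no more than $T+2N-1$. The full column rank assumption of [1] is therefore what makes the large ranks in that paper stable in the worst case. A stable extension to few frames has to exclude some unique decompositions, or use further structure such as the positivity of the source covariances.

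## Appendix I: Proof of Theorem 2

We construct nodes $u=v_0,v_1,\dots,v_k$, each a child of the previous one, and fields $\mathbb F_0\subseteq\mathbb F_1\subseteq\dots\subseteq\mathbb F_k$ with two properties:

- **(P1)** The entries of all $q_w$, over the inner nodes $w$ below $v_j$, are algebraically independent over $\mathbb F_j$.
- **(P2)** $d(X^{(m)}\mid\mathbb F_j)\le s-j\delta/2$ for every leaf $m$ below $v_j$.

For $j=0$ these follow from genericity and (6). Suppose that they hold for some $j<k$, and write $v=v_j$ and $\mathbb F=\mathbb F_j$. By (P1), $d(q_v\mid\mathbb F)=R$, and the parameters of the inner nodes strictly below $v$ are algebraically independent over $\mathbb F(q_v)$.

*Case 1: $\mu(X^{(m)},q_v\mid\mathbb F)\ge\delta/2$ for every leaf $m$ below $v$.*

Put $\mathbb F_{j+1}=\mathbb F(q_v)$, and let $v_{j+1}$ be any child of $v$. We have just noted (P1), and (P2) follows from (3).

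*Case 2: $\mu(X^{(m)},q_v\mid\mathbb F)<\delta/2$ for some leaf $m$ below $v$.*

Put $\mathbb F'=\mathbb F(X^{(m)})$ and $\mathbb F_{j+1}=\mathbb F'(q_v)$. By (3),

$$d(q_v\mid\mathbb F')>R-\delta/2.$$

Consider the $b-1$ children of $v$ that do not have $m$ below them. For any leaf $n$ below one of these, $m\wedge n=v$. Hence (7) and the hypothesis give

$$d\big(q_v\mid\mathbb F'(X^{(n)})\big)\le R-\delta.$$

Subtracting, we find $\mu(X^{(n)},q_v\mid\mathbb F')>\delta/2$. Using (3) in the other direction,

$$d(X^{(n)}\mid\mathbb F_{j+1})<d(X^{(n)}\mid\mathbb F')-\delta/2\le s-(j+1)\delta/2.$$

Thus (P2) holds at each of these $b-1$ children.

It remains to choose one at which (P1) holds. If the children are leaves, (P1) is vacuous. Otherwise, group the parameters according to the child that they lie below. These $b-1$ groups are jointly independent over $\mathbb F(q_v)$, and $\mathbb F_{j+1}$ is obtained from $\mathbb F(q_v)$ by adjoining $X^{(m)}$. By *Lemma 2* and (6), at most $s$ groups are dependent over $\mathbb F_{j+1}$. Since $b-1>s$, some group remains independent, and we take its child as $v_{j+1}$.

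Finally, $v_k$ is a leaf, and (P2) gives $0\le s-k\delta/2$. ∎

## Appendix II: Proof of Theorem 4

Take the decomposition from step (*i*) and append the columns of $E$ with zero coefficients. This is a conjugated symmetric $R$-term decomposition. As $\varepsilon\to0$, its family tends to $\mathcal T$ and its mixing matrices tend to the stated limit.

It suffices to show that the parameters giving rank $R$ and a unique DC-CPD are dense among all conjugated symmetric $R$-term parameters. Indeed, for each $\varepsilon$ we can then choose such parameters so close to the given ones that both the family and the mixing matrices change by less than $\varepsilon$.

Order the datasets. Choose matrices $B^{(m)}$ such that every pair $B^{(m)},B^{(n)}$ with $m<n$ satisfies (U), and let $\mathbb F$ be the field that they generate over $\mathbb Q$. Choose the first-frame coefficient vectors $c^{(m,n)}(1)\in\mathbb C^R$, $m<n$, with all real and imaginary parts algebraically independent over $\mathbb F$. Since $R\le(N-1)^2$, such choices are dense by *Subsection III.A*.

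Let $X^{(m)}$ be the normalized mixing matrices of any decomposition of this family with at most $R$ terms, padded to length $R$ with zero columns. Put $s=2(N-1)R$. Call $m$ correct if $X^{(m)}$ is a column permutation of the normalized $B^{(m)}$. Call a pair $m<n$ complete if the span of the $x_p^{(m)}x_p^{(n)H}$ contains every $b_r^{(m)}b_r^{(n)H}$. By *Lemma 1*, both members of a complete pair are correct, with the same permutation.

Let $k$ be the number of incorrect datasets, and let $X$ denote the collection of all $X^{(m)}$. Then $d(X\mid\mathbb F)\le sk$. For an incomplete pair, $c^{(m,n)}(1)$ lies in a proper subspace defined over $\mathbb F(X)$, as in step (*ii*). Its real and imaginary parts are therefore dependent over $\mathbb F(X)$. By *Lemma 2*, there are at most $sk$ incomplete pairs.

On the other hand, every pair that contains an incorrect dataset is incomplete. Hence

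$$k(M-1)/2\le sk.$$

Since $M=b^h>2s+1$, we have $k=0$, and then there are no incomplete pairs. All $X^{(m)}$ are correct with one common permutation. In particular none has a zero column, so the rank is $R$. By *Lemma 1* the matrices $b_r^{(m)}b_r^{(n)H}$ are independent for $m\ne n$, which determines the coefficients of those pairs. We may also choose each $B^{(m)}$ to satisfy (U) by itself, which keeps the choices dense and determines the coefficients for $m=n$. The DC-CPD is therefore unique. ∎
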